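# Mixture Proportion Estimation Beyond Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture proportion estimation (MPE) asks for the weight of an observed component in an observed mixture. When irreducibility fails, Zhu et al. (2023) showed that the weight is still identified by a labeled source distribution whose posterior is a tight upper bound on the target posterior. Their guarantees treat this bound as known. We determine what can be achieved when it must be learned. For every class of sources with bounded densities and positive posteriors, we give an exact formula for the smallest worst-case asymptotic bias of any estimator, in terms of a one-sided shattering index of the class. A consistent estimator exists if and only if the index equals one, and a certified subsampling algorithm attains the optimal bias whenever it is finite. If the source posterior is unrestricted, the weight is identifiable but has no consistent estimator. If the source logit ranges over a separable Hilbert space, a consistent estimator exists exactly when that space has a reproducing kernel. Otherwise no estimator is accurate to within any constant factor.

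## 1. Introduction

In mixture proportion estimation, one observes samples from a distribution $H$ and from a mixture
$$F=(1-\kappa^*)G+\kappa^*H,$$
and wishes to recover $\kappa^*$. The component $G$ is not observed. The problem arises in learning from positive and unlabeled data, where $\kappa^*$ is the class prior, and in learning with label noise. Under the irreducibility assumption of Blanchard et al. (2010), $\kappa^*$ is identifiable, and a single estimator is consistent for all distributions. Further assumptions are needed only to obtain rates (Scott, 2015; Ramaswamy et al., 2016; Reeve & Kabán, 2019).

Zhu et al. (2023) replaced irreducibility by knowledge of a tight upper bound $\alpha(x)$ on the posterior probability that $x$ came from $H$. Their algorithm, SuMPE, subsamples $F$ with acceptance function $\alpha$ and then calls a standard MPE method. In their domain adaptation model, *covariate shift with posterior lift* (CSPL), $\alpha$ is the posterior of a source distribution from which labeled data are available. For example, stated interest in a survey bounds the probability of an actual purchase. Their experiments learn $\alpha$, while their convergence theorem takes it as given. This leaves open whether the source data suffice to estimate $\kappa^*$, and whether subsampling is the right way to use them.

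This work answers both questions. We attach an index $\Lambda(\mathcal S)\in[1,\infty]$ to each class $\mathcal S$ of sources and prove that the minimax asymptotic bias for $\log\kappa^*$ is exactly $\frac12\log\Lambda(\mathcal S)$. The lower bound applies to all estimators. The upper bound comes from learning an acceptance function, certifying it on unlabeled target data, and subsampling. We then apply the formula to unrestricted, finite-dimensional, misspecified and Hilbert space models. All proofs are in the appendix.

## 2. Problem Setup and Background

Let $\mathcal X$ be a standard Borel space with a fixed probability measure $\mu$. Densities and null sets refer to $\mu$ and its powers. Fix refining finite partitions $\pi_1,\pi_2,\dots$ that generate the $\sigma$-algebra, and let $C_1=\mathcal X,C_2,\dots$ list the finite unions of their cells. Essential suprema and unions of a *family* are taken in the lattice sense, so they are realized by countable subfamilies.

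### 2.1. Source and Target Distributions

A *source* $S=(p,\alpha)$ is a distribution on $\mathcal X\times\{0,1\}$ whose marginal $P$ has a bounded density $p$ and whose posterior is positive. The bound on $p$ need not be known. As in Zhu et al. (2023), its acceptance function is
$$\alpha(x)=\begin{cases}S(Y=1\mid X=x),&p(x)>0,\\ 1,&\text{otherwise.}\end{cases}$$
A *target* consists of a distribution $F$ with density $f$ and a posterior $\eta$. It determines $\kappa^*=\int\eta\,dF$ and the distribution $H$ with density $h=\eta f/\kappa^*$.

**Definition 2.1** (CSPL). A target $(f,\eta)$ satisfies CSPL for $S$ if $0\le\eta\le\alpha$, with $\eta=\alpha$ on a non-null subset of $\{pf>0\}$.

The target may have mass outside the support of the source, and the overlap need not be known. Under CSPL,
$$\kappa^*=\inf_{j:\,H(C_j)>0}\frac{\int_{C_j}\alpha\,dF}{H(C_j)}.\tag{1}$$
Indeed, $\kappa^*H(C)=\int_C\eta\,dF\le\int_C\alpha\,dF$ for every $C$, and the $C_j$ approximate the set $\{\eta=\alpha\}$, on which equality holds. This is the identification formula of Zhu et al. (2023, Theorem 3.2). With $\alpha\equiv1$, the right side is the maximal proportion $\kappa(F|H)$ of Blanchard et al. (2010).

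### 2.2. Asymptotic Bias

An estimator $\widehat\kappa_n$, possibly randomized, receives independent samples of size $n$ from each of $S$, $F$ and $H$. It knows only that $S$ belongs to a class $\mathcal S$ and that CSPL holds.

**Definition 2.2.** An estimator has *asymptotic bias at most $\beta$* on $\mathcal S$ if
$$\Pr\big(|\log(\widehat\kappa_n/\kappa^*)|>\beta\big)\to0$$
for every $S\in\mathcal S$ and every CSPL target for $S$. Let $\beta^*(\mathcal S)$ be the infimum of the achievable $\beta$, with $\inf\emptyset=\infty$.

No uniformity is required. Thus $\beta^*>0$ rules out consistency at any speed, even one that depends on the distributions.

### 2.3. Failure of Consistency

Identifiability does not force $\beta^*$ to vanish.

**Theorem 2.3** (Identifiable but Not Estimable). *Let $\mu$ be Lebesgue measure on $(0,1]$, let $0<a_0<a_1\le1$, and let $\mathcal S=\{(1,\alpha):a_0\le\alpha\le a_1\}$. Then*
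$$\beta^*(\mathcal S)=\tfrac12\log(a_1/a_0),$$
*and the same value is achieved without using the source sample. For $a_0=1/4$ and $a_1=3/4$, no estimator is consistent even if it is known that $1/2\le f\le3/2$ and $\kappa^*\in\{1/2,5/8\}$.*

For this class, unlimited labeled source data do not reduce the worst-case bias at all. Some structure in $\mathcal S$ is therefore necessary.

## 3. A Necessary and Sufficient Condition

Suppose the estimated ratio $\alpha f/h$ dips by a factor $\lambda$ on a small set $E$. One explanation is that $\eta=\alpha$ on $E$, so that $\kappa^*$ is the lower value. Another is that the true source posterior is $\lambda$ times higher than it appears, at just those points of $E$ that the target occupies. The following definitions say when the second explanation survives any amount of data.

Measure closeness of sources by
$$\delta(S,S')=\sum_{j\ge1}2^{-j}\sum_{y\in\{0,1\}}\big|S(C_j\times\{y\})-S'(C_j\times\{y\})\big|.$$

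**Definition 3.1.** A family $\mathcal D$ of measurable sets *engulfs* $E$ if, for every $M\ge1$, the essential union of $\{D^M:D\in\mathcal D\}$ contains $E^M$ up to a null set.

In words, almost every finite sample from $E$ lies inside a single member of $\mathcal D$.

**Definition 3.2** (Hidden Lift). Let $\lambda>1$. A class $\mathcal B$ of sources *hides a $\lambda$-lift at* $S=(p,\alpha)$ if there is a non-null set $E$ that is engulfed, for every $r>0$, by
$$\big\{\{\alpha'>\lambda\alpha\}:\ S'=(p',\alpha')\in\mathcal B,\ \delta(S',S)<r\big\}.$$
The *lift index* $\Lambda(\mathcal S)$ is the infimum of those $\lambda>1$ for which $\mathcal S$ is a countable union of classes, none of which hides a $\lambda$-lift at any $S\in\mathcal S$.

The index depends on the sources alone. It makes no reference to targets or estimators. Our main result is the following.

**Theorem 3.3** (Exact Minimax Bias). *For every class $\mathcal S$ of sources,*
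$$\beta^*(\mathcal S)=\tfrac12\log\Lambda(\mathcal S).$$
*If $\Lambda(\mathcal S)<\infty$, there is a subsampling estimator such that, for every $S\in\mathcal S$ and every CSPL target,*
$$\limsup_{n\to\infty}|\log(\widehat\kappa_n/\kappa^*)|\le\tfrac12\log\Lambda(\mathcal S)\quad\text{almost surely.}$$
*In particular, a consistent estimator exists if and only if $\Lambda(\mathcal S)=1$.*

A known source is the case of a singleton class, whose index is one. A known source with $\alpha\equiv1$ gives the classical irreducible problem.

## 4. Certified Subsampling MPE

### 4.1. Method

Fix $\lambda>\Lambda(\mathcal S)$. Write $\mathcal S=\bigcup_k\mathcal B_k$, where no $\mathcal B_k$ hides a $\lambda$-lift at a member of $\mathcal S$. Finite unions keep this property (Lemma A.1), so we take $\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots$.

A *certificate* is a tuple $(k,S_0,r,\ell,a,M)$. Here $k$, $M$ and $\ell\ge k$ are positive integers, $S_0$ belongs to a fixed countable $\delta$-dense subset of $\mathcal S$, and $r>0$ is rational. The candidate acceptance function $a:\mathcal X\to[0,1]\cap\mathbb Q$ is constant on the cells of $\pi_\ell$. Each certificate determines the known function
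$$W(x_1,\dots,x_M)=\operatorname*{ess\,sup}_{S'\in\mathcal B_k:\ \delta(S',S_0)<r}\ \frac1M\sum_{i=1}^M\mathbf 1\{\alpha'(x_i)>a(x_i)\},$$
with $W=0$ if the family is empty. This is the largest fraction of the points at which a nearby source exceeds $a$. The certificate is *true* if
$$\delta(S,S_0)<r,\qquad \mathbb E_{F^M}W<\frac1k,\qquad \sum_{C\in\pi_\ell}\Big(\int_Ca\,dP-\lambda S(C\times\{1\})\Big)_+<\frac1k.\tag{2}$$

Estimate the first and third left sides from the empirical source distribution. Estimate the second by averaging $W$ over disjoint blocks of the $F$-sample. Enumerate the certificates. By Hoeffding's inequality, there are margins $e_{i,n}\in(0,\infty]$, not depending on $S$ or $F$, such that $e_{i,n}\to0$ for each $i$ and all three estimates for certificate $i$ are accurate to $e_{i,n}$ with probability at least $1-n^{-3}$.

**Algorithm 1** (Certified SuMPE).

1. Among the first $n$ certificates, accept those whose estimates satisfy (2) after adding the margin $e_{i,n}$.
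2. Take the first accepted certificate with the largest $k$. Set $\widehat\alpha_n=a$ and $\rho_n=1/k$. If none is accepted, set $\widehat\alpha_n\equiv1$ and $\rho_n=1$.
3. Keep each point $x$ of the $F$-sample independently with probability $\widehat\alpha_n(x)$. Let $\widehat T_n(C)$ be the number of kept points in $C$, divided by $n$.
4. With $\widehat H_n$ the empirical distribution of the $H$-sample, return
$$\widehat\kappa_n^\lambda=1\wedge\min_{j\le n}\frac{\widehat T_n(C_j)+\rho_n+n^{-1/3}}{(\widehat H_n(C_j)-n^{-1/3})_+}.$$

Steps 3 and 4 are SuMPE with a base estimator of the type used by Blanchard et al. (2010). The added term $\rho_n$ pays for the target mass on which $\widehat\alpha_n$ may be too small.

**Theorem 4.1.** *Let $\lambda>\Lambda(\mathcal S)$. For every $S\in\mathcal S$ and every CSPL target, almost surely:*

1. *$\rho_n\to0$, $\int(\widehat\alpha_n-\lambda\alpha)_+\,d\mu\to0$, and $F\{\alpha>\widehat\alpha_n\}\le\rho_n$ for all large $n$.*
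2. *$\widehat\kappa_n^\lambda\ge\kappa^*$ for all large $n$, and $\limsup_n\widehat\kappa_n^\lambda\le\min\{\lambda\kappa^*,\kappa(F|H)\}$.*

The estimator in Theorem 3.3 combines the values $\widehat\kappa_n^\lambda/\sqrt\lambda$ along a sequence $\lambda\downarrow\Lambda(\mathcal S)$. Together, the two theorems show that nothing is lost asymptotically by subsampling. If any method estimates the single number $\kappa^*$ consistently, then the whole acceptance function can be learned from above, with a certificate, to within any factor $\lambda>1$.

### 4.2. Practical Scenarios

#### 4.2.1. Finite-dimensional and misspecified models

Call a class $\mathcal A$ of measurable $(0,1]$-valued functions *tame* if $\mathcal X$ is covered by countably many measurable sets, on each of which $\mathcal A$ has finite fat-shattering dimension at every scale.

**Corollary 4.2.** *Let $\mathcal A$ be a countable union of tame classes. If every source in $\mathcal S$ satisfies*
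$$\inf_{\theta\in\mathcal A}\|\log\alpha-\log\theta\|_\infty\le\gamma,$$
*then $\beta^*(\mathcal S)\le\gamma$.*

Take $\gamma=0$ and an unknown bounded density $p>0$. Then $\kappa^*$ is consistently estimable when the source logit is a ReLU network of unknown finite size, or when $\alpha$ is continuous on a compact subset of $\mathbb R^d$. No regularity of the target and no bound on $f/p$ is needed. The dependence on $\gamma$ is optimal, including the constant: apply Theorem 2.3 with $\mathcal A=\{\sqrt{a_0a_1}\}$.

#### 4.2.2. Hilbert space models

Let $\mathcal H$ be a separable Hilbert space of measurable functions modulo null sets, in which norm convergence implies convergence in measure. We say that $\mathcal H$ *has a reproducing kernel* if there is a measurable $\Phi:\mathcal X\to\mathcal H$ such that each $u\in\mathcal H$ equals $\langle u,\Phi(\cdot)\rangle$ almost everywhere. Let $\sigma$ be the logistic function.

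**Theorem 4.3** (Kernel Dichotomy). *Let $\mathcal S$ consist of all sources $(p,\sigma\circ u)$ with $p>0$ and $u\in\mathcal H$. If $\mathcal H$ has a reproducing kernel, there is a strongly consistent estimator of $\kappa^*$. Otherwise $\beta^*(\mathcal S)=\infty$, even if it is known that $p\equiv1$.*

For the Sobolev space $H^s((0,1)^d)$, the threshold is exactly $s>d/2$. When $0<s\le d/2$ and $p\equiv1$, the source posterior can be learned at a polynomial rate in $L^2$, yet $\kappa^*$ cannot be estimated to within any constant factor.

## 5. Relation to Previous Work

**MPE beyond irreducibility.** The CSPL model, formula (1) and the subsampling step are due to Zhu et al. (2023). Their Theorem 4.1 gives a rate when a valid $\alpha$ is supplied, so it does not conflict with Theorem 2.3. Our lower bounds show that, in general, no way of fitting $\alpha$ preserves even consistency. Yao et al. (2022) reduce bias by regrouping, without obtaining consistency. Hirose et al. (2026) obtain consistent estimators under conditional independence of features, which is a different kind of assumption. Tasche (2022) observed that covariate shift can be lost when features are coarsened, and this effect underlies Theorem 2.3. We know of no earlier necessary condition for consistent estimation under CSPL.

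**Existence of consistent procedures.** General topological criteria go back to Le Cam & Schwartz (1960) and Dembo & Peres (1994). For conditional independence, Shah & Peters (2020) proved that tests with uniform level have trivial power. Boeken et al. (2026) and Sutherland (2026) proved pointwise impossibility results by category and diagonal arguments. The proof of Theorem 2.3 uses the same oscillation and gluing scheme as Sutherland's. Measuring an approximation error by a countable decomposition has a precedent in Angosto et al. (2009), who study distances to Baire-one functions. The new step in Theorem 3.3 is to eliminate the unknown target, reducing a three-sample problem with no loss in the constant to a shattering property of the sources.

**Shattering and one-sided learning.** Engulfing is a one-sided version of the shattering condition in Talagrand's (1987) characterization of Glivenko–Cantelli classes. Lemma A.2 is an analogue of his result for decreasing families. Using unlabeled target points to guard against all hypotheses that fit the source is the idea behind PQ learning (Goldwasser et al., 2020; Kalai & Kanade, 2021), which concerns classification with abstention.

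## 6. Conclusion

Under irreducibility, identifiability of the mixture proportion comes with a universally consistent estimator. Under CSPL it does not, and the lift index measures the gap exactly. Our results are information-theoretic: we claim no convergence rate or computational efficiency for Algorithm 1. The lower bound in Theorem 3.3 ranges over all target densities. A known bound on $f/p$ may lower the minimax bias, although Theorem 2.3 shows that it need not remove it.

## A. Proofs

### A.1. Preliminaries

Weak* convergence means convergence in $L^\infty$ against integrable test functions. We use two standard facts.

- **(W1)** If $p_j\le B$ and $\delta(S_j,S)\to0$, then $p_j\to p$ and $p_j\alpha_j\to p\alpha$ weak*.
- **(W2)** Finite tensor products of bounded weak* convergent sequences converge weak* to the product of the limits.

They hold because the indicators of the $C_j$, and of their products, span dense subspaces of $L^1$.

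Write $T_M(\mathcal D)$ for the essential union of $\{D^M:D\in\mathcal D\}$. If $E$ witnesses a hidden $\lambda$-lift at $S$, so does each non-null subset of $E$. Taking $M=1$ shows that $\lambda\alpha<1$, and hence $p>0$, almost everywhere on $E$.

**Lemma A.1.** *If $\mathcal D\cup\mathcal D'$ engulfs $E$, then $\mathcal D$ or $\mathcal D'$ does. Consequently, if $\mathcal B\cup\mathcal B'$ hides a $\lambda$-lift at $S$, then $\mathcal B$ or $\mathcal B'$ does.*

*Proof.* Suppose $E^M\setminus T_M(\mathcal D)$ and $E^{M'}\setminus T_{M'}(\mathcal D')$ are both non-null. Their product is a non-null subset of $E^{M+M'}$ that meets $D^{M+M'}$ in a null set for every $D\in\mathcal D\cup\mathcal D'$. This proves the first claim. For the second, one of the two classes gives an engulfing family for arbitrarily small $r$, and therefore for all $r$. ∎

**Lemma A.2.** *Let $F\ll\mu$ be a probability measure and let $\mathcal D_1\supseteq\mathcal D_2\supseteq\cdots$ be families of measurable sets. Put*
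$$W_{j,M}=\operatorname*{ess\,sup}_{D\in\mathcal D_j}\frac1M\sum_{i=1}^M\mathbf 1_D(x_i).$$
*If $c:=\inf_{j,M}\mathbb E_{F^M}W_{j,M}>0$, then some non-null set is engulfed by every $\mathcal D_j$.*

*Proof.* For each $j$, draw $X_1,\dots,X_j$ independently from $F$. The supremum defining $W_{j,j}$ is realized by a countable subfamily and takes finitely many values. We can therefore measurably select a maximizing set $D$ from that subfamily. Let $\xi_i=\mathbf 1_D(X_i)$, and permute the pairs $(X_i,\xi_i)$ uniformly at random. The resulting sequence is exchangeable, its $X_i$ are i.i.d. from $F$, and $\Pr(\xi_1=1)\ge c$.

For each $k$ and $e\in\{0,1\}^k$, the function $\Pr(\xi_{1:k}=e\mid X_{1:k}=\cdot)$ takes values in $[0,1]$. Along a diagonal subsequence of $j$, all these functions converge weak* in $L^\infty(F^k)$. The limits are consistent and define an infinite exchangeable sequence $(X_i,\xi_i)$, again with $X_i$ i.i.d. from $F$ and $\Pr(\xi_1=1)\ge c$.

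By de Finetti's theorem, the pairs are conditionally i.i.d. from a random law $\nu$. By the law of large numbers, the $\mathcal X$-marginal of $\nu$ is almost surely $F$. Thus $\nu(\cdot\times\{1\})=uF$ for a random function $0\le u\le1$ with $\mathbb E\int u\,dF\ge c$.

Fix $j$ and $k$. The event
$$\{\xi_1=\dots=\xi_k=1,\ X_{1:k}\notin T_k(\mathcal D_j)\}$$
has probability zero in each approximating sequence of length at least $\max(j,k)$. It therefore has probability zero in the limit. Hence, almost surely, for all $j$ and $k$, the function $u^{\otimes k}$ vanishes $F^k$-a.e. outside $T_k(\mathcal D_j)$. Choose a realization with this property and $\int u\,dF>0$. The set $\{u>0,\ dF/d\mu>0\}$ is as required. ∎

### A.2. Proof of Theorem 2.3

*Upper bound.* We have $\kappa^*=s\,\kappa(F|H)$, where $s$ is the essential supremum of $\eta$ under $F$ (Zhu et al., 2023, Proposition 2.4). Under CSPL, $a_0\le s\le a_1$. Blanchard et al. (2010) give an estimator that converges in probability to $\kappa(F|H)$ for all $F,H$. Multiplying it by $\sqrt{a_0a_1}$ proves the upper bound.

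*Lower bound.* Fix $0<\theta<t<1$ and put
$$\kappa_0=\theta a_1+(1-\theta)a_0,\qquad\kappa_1=ta_1+(1-t)a_0.$$
Divide $I_j=(2^{-j},2^{1-j}]$ into $m_j$ equal intervals, with $m_j$ chosen below. On the first fraction $\theta$ of each interval set $(\alpha,f)=(a_1,t/\theta)$. On the remainder set $(\alpha,f)=(a_0,(1-t)/(1-\theta))$. Taking $\eta=\alpha$ defines a CSPL instance $\mathcal I_\infty$ with $\kappa^*=\kappa_1$.

Define $\mathcal I_j$ as follows. On $I_1\cup\dots\cup I_{j-1}$, use the same $\alpha$ and $f$, with $\eta=(\kappa_0/\kappa_1)\alpha$. On $(0,2^{1-j}]$, set $\alpha=\eta=\kappa_0$ and $f=1$. This is a CSPL instance with $\kappa^*=\kappa_0$, and it depends only on $m_1,\dots,m_{j-1}$. Its density $h$ equals $\alpha f/\kappa_1$ on the first region and $1$ on the second.

As $m_j\to\infty$, the three observed densities of $\mathcal I_{j+1}$ converge weak* to those of $\mathcal I_j$. By (W2), the probability of any fixed finite-sample event converges too. For any choice of $(m_j)$, the observed densities of $\mathcal I_j$ converge in $L^1$ to those of $\mathcal I_\infty$.

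Suppose an estimator has bias at most $\beta$ on all these instances, with $e^{2\beta}<\kappa_1/\kappa_0$. Let $A_n=\{\widehat\kappa_n\le e^\beta\kappa_0\}$. Inductively choose $n_j>n_{j-1}$ with $\Pr_{\mathcal I_j}(A_{n_j})>1/2$. Then choose $m_j$ so large that $\Pr_{\mathcal I_{j+1}}(A_{n_i})>1/2$ for all $i\le j$. In the limit, $\Pr_{\mathcal I_\infty}(A_{n_i})\ge1/2$ for every $i$. Since $e^\beta\kappa_0<e^{-\beta}\kappa_1$, this contradicts the bias bound at $\mathcal I_\infty$.

Letting $\theta\to0$ and $t\to1$ gives the formula. The last assertion is the case $\theta=1/2$, $t=3/4$. ∎

### A.3. Proof of Theorem 4.1

*True certificates exist for every $k$.* Apply Lemma A.2 to
$$\mathcal D_j=\big\{\{\alpha'>\lambda\alpha\}:S'\in\mathcal B_k,\ \delta(S',S)<1/j\big\}.$$
Since $\mathcal B_k$ hides no $\lambda$-lift at $S$, there are $j,M$ with $\mathbb E_{F^M}W_{j,M}<1/(2k)$. Take $r=1/(2j)$ and choose $S_0$ with $\delta(S,S_0)<r$.

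Let $a^*=\min(1,\lambda\alpha)$. Fix a rational $\epsilon\in(0,1/(2k))$. Approximate $a^*$ in $L^1(F+P)$ by a nonnegative rational step function $s$ on some $\pi_\ell$ with $\ell\ge k$, and put $a=\min(1,s+\epsilon)$. A sufficiently close approximation gives
$$F\{a<a^*\}<\frac1{2k},\qquad\int(a-\lambda\alpha)_+\,dP<\frac1k.$$
The second inequality implies the third condition in (2). Since $\{\alpha'>a\}\subseteq\{\alpha'>\lambda\alpha\}\cup\{a<a^*\}$, the first gives $\mathbb E_{F^M}W<1/k$. The certificate is true.

*Part 1.* The probability that any of the first $n$ certificates has an estimate outside its margin is at most $n^{-2}$. By Borel–Cantelli, almost surely only true certificates are accepted for large $n$, and each true certificate is accepted from some time on. The selected index $k_n$ therefore tends to infinity, and $\rho_n\to0$.

For large $n$ we have $S\in\mathcal B_{k_n}$ and $\delta(S,S_0)<r$. So $S$ takes part in the supremum defining $W$, and
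$$F\{\alpha>\widehat\alpha_n\}\le\mathbb E_{F^M}W<\rho_n.$$
Let $\ell_n\ge k_n$ be the selected partition level. The third condition in (2) and martingale convergence give
$$\int(\widehat\alpha_n-\lambda\alpha)_+\,dP\le\rho_n+\lambda\big\|\mathbb E_P[\alpha\mid\pi_{\ell_n}]-\alpha\big\|_{L^1(P)}\to0.$$
The integrand is bounded and vanishes on $\{p=0\}$, where $\alpha=1$. Its integrals against $\mu$ and $F$ therefore also tend to zero.

*Part 2.* Implement Step 3 with independent uniform variables $U_i$, keeping $X_i$ when $U_i\le\widehat\alpha_n(X_i)$. The function $\widehat\alpha_n$ belongs to a deterministic list of at most $n+1$ functions. Apply Hoeffding's inequality, a union bound over this list and over $j\le n$, and Borel–Cantelli. Almost surely, for all large $n$ and all $j\le n$,
$$\Big|\widehat T_n(C_j)-\int_{C_j}\widehat\alpha_n\,dF\Big|\le n^{-1/3},\qquad|\widehat H_n(C_j)-H(C_j)|\le n^{-1/3}.$$
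Part 1 gives
$$\kappa^*H(C_j)\le\int_{C_j}\alpha\,dF\le\int_{C_j}\widehat\alpha_n\,dF+\rho_n,$$
so $\widehat\kappa_n^\lambda\ge\kappa^*$. For each fixed $j$ with $H(C_j)>0$, Part 1 and $\widehat\alpha_n\le1$ give
$$\limsup_n\widehat\kappa_n^\lambda\le\frac{\min\{\lambda\int_{C_j}\alpha\,dF,\ F(C_j)\}}{H(C_j)}.$$
Take the infimum over $j$ and use (1). ∎

### A.4. Proof of Theorem 3.3

**Upper bound.** Suppose $\Lambda=\Lambda(\mathcal S)<\infty$, and choose $\lambda_j$ strictly decreasing to $\Lambda$. Put
$$z=\log\kappa^*,\qquad g_j=\log\widehat\kappa_n^{\lambda_j}-\tfrac12\log\lambda_j,\qquad\beta_j=\tfrac12\log\lambda_j+1/j.$$
By Theorem 4.1, almost surely, for each fixed $j$ we have $|g_j-z|\le\beta_j$ for large $n$.

Let $g_1'=g_1$, and let $g'_{j+1}$ be the projection of $g_{j+1}$ onto the interval with center $g_j'$ and radius $\beta_j-\beta_{j+1}$. Return $\widehat\kappa_n=\exp(g_n')$.

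If $|g_j'-z|\le\beta_j$, this interval meets $[z-\beta_{j+1},z+\beta_{j+1}]$. The projection then maps the latter interval into itself. By induction, $|g_j'-z|\le\beta_j$ for each fixed $j$ and large $n$. Also $|g_n'-g_j'|\le\beta_j-\beta_n$ for $n\ge j$. Hence
$$\limsup_n|g_n'-z|\le2\beta_j-\tfrac12\log\Lambda.$$
Letting $j\to\infty$ proves the almost sure bound, and so $\beta^*\le\frac12\log\Lambda$.

**Lower bound.** Suppose $\widehat\kappa_n$ has asymptotic bias at most $\beta$. Fix $\lambda>e^{2\beta}$ and $\tau>1$ with $\tau e^{2\beta}<\lambda$. We show that $\Lambda(\mathcal S)\le\lambda$.

*Step 1: a countable decomposition of $\mathcal S$.* Let $\Omega$ be the set of triples $\omega=(f,w,A)$, where $f$ is a density, $w:\mathcal X\to[0,1]$ is measurable, and $A$ is a measurable set. Modulo null sets, it is a complete separable metric space under
$$\|f-f'\|_1+\|w-w'\|_1+\mu(A\triangle A').$$
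Given a source $S$, associate with $\omega$ the target $(f,\alpha\max(w,\mathbf 1_A))$, and write $\kappa_S(\omega)$ for its proportion. This target satisfies CSPL on the nonempty open set $\Omega_S=\{\omega:\int_Apf\,d\mu>0\}$. On $\Omega_S$, the proportion is continuous in $\omega$. So is the law of the data, in total variation, for each $n$.

For $S\in\mathcal S$, choose a rational $q>0$ such that the open set $O=\{\omega\in\Omega_S:q<\kappa_S(\omega)<\tau q\}$ is nonempty. The sets
$$\big\{\omega\in O:\ \Pr\nolimits_{S,\omega}(\widehat\kappa_n\ge qe^{-\beta})\ge\tfrac12\text{ for all }n\ge n_0\big\},\qquad n_0\in\mathbb N,$$
are relatively closed and cover $O$. By Baire's theorem, one of them contains a nonempty member $V$ of a fixed countable base of $\Omega$. Thus
$$0<\kappa_S(\omega)<\tau q\quad\text{and}\quad\Pr\nolimits_{S,\omega}(\widehat\kappa_n\ge qe^{-\beta})\ge\tfrac12\qquad(\omega\in V,\ n\ge n_0).\tag{3}$$

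For each $(V,q,n_0)$ and integer $B$, let $\mathcal B$ consist of the sources in $\mathcal S$ that satisfy (3) and $p\le B$. These countably many classes cover $\mathcal S$. Suppose, for a contradiction, that one such $\mathcal B$ hides a $\lambda$-lift at some $S=(p,\alpha)\in\mathcal S$, with witness $E$. From here on $S$ denotes this source, which need not belong to $\mathcal B$.

*Step 2: localization.* Choose $(f_0,w_0,A_0)\in V$ with $f_0$ bounded and everywhere positive. Let $F_0=f_0\mu$ and $v_0=\max(w_0,\mathbf 1_{A_0})$. There is $\epsilon>0$ with the following property.

> $(*)$ Let $S'\in\mathcal B$, and let $(f',\eta')$ be a target with $0\le\eta'\le\alpha'$ that equals $(f_0,v_0\alpha')$ outside a set $J$ with $\mu(J)\le2\epsilon$. Then the inequalities in (3) hold for $S'$ and this target.

Indeed, the target is represented by $(f',w,A_0\setminus J)$, where $w=w_0$ off $J$ and $w=\eta'/\alpha'$ on $J$. Since $f'$ and $f_0$ have equal mass on $J$, this triple is within distance $(2\|f_0\|_\infty+2)\mu(J)$ of $(f_0,w_0,A_0)$.

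The set $E$ contains no atom of $\mu$. Otherwise there would be $S_j\in\mathcal B$ converging to $S$ with $\alpha_j>\lambda\alpha$ on that atom, whereas (W1) and $p>0$ force $\alpha_j\to\alpha$ there. We may therefore shrink $E$ so that $0<\mu(E)\le\epsilon$.

The set $\{g\in L^\infty:0\le g\le1\}$ is weak* compact and metrizable, say by $\delta_*$. For each $r>0$, cover it by finitely many balls of radius $r$. By Lemma A.1, engulfing at radius $r$ persists when $\alpha'$ is restricted to one of these balls. Let $g$ be a limit point of the centers of the chosen balls as $r\to0$. Then, for every $r>0$, the sets $\{\alpha'>\lambda\alpha\}$ with $S'$ in
$$\mathcal N_r=\{S'\in\mathcal B:\ \delta(S',S)<r,\ \delta_*(\alpha',g)<r\}$$
engulf $E$.

*Step 3: a target for $S$.* Define $R=\lambda$ on $E$ and $R=v_0g/\alpha$ off $E$. This function is finite because $\alpha>0$. Put
$$L=\inf\{t\ge\lambda:\mu\{R>t\}\le\epsilon\},\qquad\chi=\min(1,L/R).$$
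Then $\lambda\le L<\infty$ and $\mu\{R>L\}\le\epsilon$. The set $\{R\ge L\}$ is non-null: it contains $E$ if $L=\lambda$, and it has measure at least $\epsilon$ otherwise. It lies in $\{p>0\}$, since $R\le1$ where $p=0$. Therefore
$$f=f_0,\qquad\eta=\alpha\min(R/L,1)$$
is a CSPL target for $S$. Denote its proportion by $\kappa^*$ and its positive component by $H$. Let $Q=F_0(\cdot\mid E)$ and $N=L\kappa^*H$. Since $\chi=1$ on $E$,
$$F_0=F_0|_{E^c}+F_0(E)\,Q,\qquad N=\chi v_0g\,F_0|_{E^c}+F_0(E)\,\lambda\alpha\,Q.\tag{4}$$

*Step 4: random instances that imitate it.* Fix $r$, $M$ and $\ell$, and draw $x_1,\dots,x_M$ independently from $Q$. By engulfing, there is a countable subfamily of $\mathcal N_r$, depending only on $r$ and $M$, that almost surely contains a source $S'$ with all $x_i$ in $D'=\{\alpha'>\lambda\alpha\}$. Select the first such source. Let $\pi_\ell(x)$ be the cell containing $x$, and define
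$$Q'=\frac1M\sum_{i=1}^MQ(\cdot\mid\pi_\ell(x_i)\cap D'),\qquad Q''=\frac1M\sum_{i=1}^MQ(\cdot\mid\pi_\ell(x_i)).$$
Only countably many sets $D'$ can occur, so the conditioning sets almost surely have positive $Q$-measure. For each of these $D'$, martingale convergence gives $Q(D'\mid\pi_\ell(x))\to1$ for $Q$-a.e. $x\in D'$. Hence
$$\mathbb E\|Q'-Q''\|_{\mathrm{TV}}\to0\quad\text{as }\ell\to\infty.\tag{5}$$

Set $\eta'=\chi v_0\alpha'$ off $E$ and $\eta'=\min(\lambda\alpha,\alpha')$ on $E$. Since $Q'$ is carried by $E\cap D'$, we obtain a target for $S'$ with
$$F'=F_0|_{E^c}+F_0(E)\,Q',\qquad N':=\eta'F'=\chi v_0\alpha'F_0|_{E^c}+F_0(E)\,\lambda\alpha\,Q'.\tag{6}$$
Property $(*)$ applies to it, with $J=E\cup\{R>L\}$.

*Step 5: the imitation succeeds.* We claim that for each $n$ and each bounded measurable function $\varphi$ of the data,
$$\lim_{r\to0}\ \limsup_{M\to\infty}\ \limsup_{\ell\to\infty}\ \mathbb E\left|\int\varphi\,d(S'^n\otimes F'^n\otimes N'^n)-\int\varphi\,d(S^n\otimes F_0^n\otimes N^n)\right|=0.\tag{7}$$
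Expanding (6), the first integral is a sum of $4^n$ terms of the form
$$\iint\psi(u,y)\,b_{S'}(u)\,d\nu(u)\,dQ'^k(y),\qquad0\le k\le2n.$$
Here $\nu$ is a fixed finite product measure and $\psi$ is a fixed bounded function. The function $b_{S'}$ is a tensor product of $n$ copies of the density of $S'$ and at most $n$ copies of $\alpha'$. In particular, $0\le b_{S'}\le B^n$. We make three replacements in each term.

First, (5) allows $Q'$ to be replaced by $Q''$ as $\ell\to\infty$.

Second, for fixed $u$, the integral $\int\psi(u,\cdot)\,dQ''^k$ is a V-statistic of degree $k$ in $x_1,\dots,x_M$. Its kernel is bounded by $\|\psi\|_\infty$ and has mean $\int\psi(u,\cdot)\,dQ^k$ under $Q^k$. Its bias and variance are $O(1/M)$, uniformly in $u$ and $\ell$. Thus replacing $Q''$ by $Q$ costs, in expectation, at most
$$B^n\int\mathbb E\left|\int\psi(u,\cdot)\,d(Q''^k-Q^k)\right|d\nu(u)=O(M^{-1/2}).$$
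This uses only the pointwise bound on $b_{S'}$, so it is valid although $S'$ depends on the $x_i$.

Third, by (W1) and (W2), along any sequence $S'\in\mathcal N_r$ with $r\to0$, the function $b_{S'}$ converges weak* to the same tensor product with $(S,g)$ in place of $(S',\alpha')$. The corresponding integral therefore converges uniformly over $\mathcal N_r$. The limiting terms are the expansion of (4), which proves (7).

*Step 6: contradiction.* By $(*)$, $N'(\mathcal X)<\tau q$. Taking $n=1$ and $\varphi=1$ in (7) gives
$$\lambda\kappa^*\le L\kappa^*=N(\mathcal X)\le\tau q.$$
Next fix $n\ge n_0$ and take $\varphi=\Pr(\widehat\kappa_n\ge qe^{-\beta}\mid\text{data})-\frac12$. Since $N'$ is a positive multiple of the imitating target's positive component, $(*)$ makes the first integral in (7) nonnegative. So the second is nonnegative too. Under $S$ and the fixed target of Step 3, this says
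$$\Pr(\widehat\kappa_n\ge qe^{-\beta})\ge\tfrac12\qquad\text{for all }n\ge n_0.$$
But $qe^{-\beta}\ge(\lambda/\tau)e^{-\beta}\kappa^*>e^\beta\kappa^*$, contradicting the assumed bias bound.

Hence $\Lambda(\mathcal S)\le\lambda$ for every $\lambda>e^{2\beta}$, which gives $\beta^*\ge\frac12\log\Lambda$. Finally, a consistent estimator forces $\beta^*=0$ and so $\Lambda=1$. The converse is the almost sure bound. ∎

### A.5. Proof of Corollary 4.2

Fix $\gamma'>\gamma$, $\tau>1$ and $\lambda>\tau e^{2\gamma'}$. Write $\mathcal A=\bigcup_k\mathcal A_k$ with each $\mathcal A_k$ tame. For integers $k,B$, let $\mathcal B$ consist of the sources $S'\in\mathcal S$ with $p'\le B$ and $\|\log\alpha'-\log\theta'\|_\infty\le\gamma'$ for some $\theta'\in\mathcal A_k$. These classes cover $\mathcal S$. Suppose one of them hides a $\lambda$-lift at $S$, with witness $E$. Shrink $E$ so that $\mathcal A_k$ has finite fat-shattering dimension on $E$ at every scale, and so that $s/\tau<\alpha<s$ on $E$ for some $s\le1$.

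Let $S_j\in\mathcal B$ be any sequence converging to $S$, and let $e$ be a weak* subsequential limit of $\mathbf 1\{\alpha_j<s\}$. From $p_j(s-\alpha_j)\le B\mathbf 1\{\alpha_j<s\}$ and (W1), we get $Be\ge p(s-\alpha)>0$ on $E$. By (W2), $e^{\otimes M}$ vanishes almost everywhere outside $\bigcup_j\{\alpha_j<s\}^M$. Therefore
$$E^M\subseteq\bigcup_j\{\alpha_j<s\}^M\quad\text{up to a null set.}\tag{8}$$

Fix $M$. Engulfing provides a countable subfamily of $\mathcal B$ that contains, for almost every $y\in E^M$, a sequence $S_j\to S$ with $\alpha_j(y_i)>\lambda s/\tau$ for all $i,j$. Apply (8) to this sequence and use Fubini's theorem. For almost every $(x,y)\in E^{2M}$, some $\theta'\in\mathcal A_k$ satisfies
$$\theta'(x_i)<se^{\gamma'}<\lambda se^{-\gamma'}/\tau<\theta'(y_i)\qquad(i=1,\dots,M).$$
Choose a point of $E^{2M}$ for which this holds under every permutation of the coordinates. Its first $M$ coordinates are shattered with a gap that does not depend on $M$. This contradicts the finite fat-shattering dimension. Thus $\Lambda(\mathcal S)\le e^{2\gamma}$, and Theorem 3.3 applies. ∎

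### A.6. Proof of Theorem 4.3

*The kernel case.* Use the representatives $u=\langle u,\Phi(\cdot)\rangle$. On $\{\|\Phi\|\le R\}$, the functions with $\|u\|\le k$ shatter at most $(kR/t)^2$ points with margin $t$ (Bartlett & Shawe-Taylor, 1999). Since $\sigma$ is increasing and Lipschitz, the class $\{\sigma\circ u:\|u\|\le k\}$ is tame. Corollary 4.2 gives $\beta^*=0$, and Theorem 3.3 gives strong consistency.

*The remaining case.* Let $K$ be the essential supremum of the unit ball of $\mathcal H$, and let $(e_m)$ be an orthonormal basis. Testing finite rational combinations gives $\sum_me_m(x)^2\le K(x)^2$ almost everywhere. If $K$ were finite almost everywhere, $\Phi(x)=\sum_me_m(x)e_m$ would give a reproducing kernel. So $E_0=\{K=\infty\}$ is non-null.

Fix a countable dense set $\mathcal U\subseteq\mathcal H$, with fixed representatives. Norm convergent sequences have almost everywhere convergent subsequences, so for every $\epsilon>0$,
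$$\sup\{v(x):v\in\mathcal U,\ \|v\|<\epsilon\}=\infty\quad\text{for a.e. }x\in E_0.\tag{9}$$

Identify $u\in\mathcal H$ with the source $(1,\sigma\circ u)$. Norm convergence then implies $\delta$-convergence. Fix $\lambda>1$ and any countable cover of $\mathcal H$. By Baire's theorem, some member $\mathcal B$ of the cover is dense in an open ball $V$. By (9), subtracting a suitable small $v\in\mathcal U$ from the center gives $u\in V$ such that
$$E=E_0\cap\{\sigma\circ u<1/(2\lambda)\}$$
is non-null. We show that $\mathcal B$ hides a $\lambda$-lift at $u$, with witness $E$.

Fix $M$. For almost every $x\in E$, let $v_{x,m}$ be the first $v\in\mathcal U$ with $\|v\|<1/m$ and $u(x)+v(x)>1$. We have $\sup_{\|v\|<1/m}\mu\{|v|>1/M\}\to0$ as $m\to\infty$. By Fubini's theorem, the measure of the set of $(x_1,\dots,x_M)\in E^M$ with $|v_{x_i,m}(x_j)|>1/M$ for some $i\ne j$ tends to zero. Outside that set, the function
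$$u'=u+\sum_{i=1}^Mv_{x_i,m}$$
is positive at every $x_j$ and satisfies $\|u'-u\|<M/m$.

Only countably many $u'$ occur. For large $m$ each lies in $V$, so it is the norm and almost everywhere limit of a sequence in $\mathcal B$. It follows that the sets $\{u''>0\}$, with $u''\in\mathcal B$ ranging over any norm neighborhood of $u$, engulf $E$. On $E\cap\{u''>0\}$ we have $\sigma\circ u''>1/2>\lambda\,\sigma\circ u$. This is a hidden $\lambda$-lift. Since $\lambda$ and the cover were arbitrary, the index is infinite, and Theorem 3.3 gives $\beta^*=\infty$.

*Sobolev spaces.* For $s>d/2$, the Sobolev embedding makes $K$ bounded. For $s\le d/2$, the unit ball of $H^s(\mathbb R^d)$ contains a function $v$ that is essentially unbounded above. For each $T$, the rational translates of $\{v>T\}$ cover almost every point. Restricting the translates of $v$ to the cube gives $K=\infty$ almost everywhere. ∎
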